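# A SHARP THRESHOLD FOR MATRIX-FREE METHODS FOR LARGE BOUND-CONSTRAINED NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a method for bound-constrained nonlinear systems needs the transposed Jacobian. On their initial level set, the systems considered have Jacobians of condition number at most $\kappa$, admit feasible inexact Newton steps with forcing term $\eta<1$, and have a Kantorovich quantity bounded by $h$. A method may evaluate the residual, multiply by the Jacobian and solve with it exactly, at feasible points only. If $\eta<2\kappa/(1+\kappa^2)$, a projected Newton method reduces the residual by a factor $\epsilon$ in $O(\log(1/\epsilon))$ such operations, whatever the dimension $n$. If $\eta>2\kappa/(1+\kappa^2)$, and $n$ and $h$ exceed constants depending on $\kappa$ and $\eta$, the worst-case cost is $\Theta(n\log(1/\epsilon))$, even for randomized methods. Forming the whole Jacobian at every iteration is then optimal up to a constant factor, while one transposed product per iteration restores the dimension-free bound. The hard systems have a single bounded variable, and GMRES solves their Newton equations in three steps. The case of equality is left open.

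**Key words.** bound-constrained nonlinear systems, matrix-free methods, inexact Newton step, generalized Cauchy step, Kantorovich inequality, lower complexity bounds.

**1. Introduction.** Models whose unknowns are concentrations, densities or pressures are often undefined outside a physical range. They lead to the problem

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n:\ l\le x\le u\},\tag{1.1}$$

where $F$ is a continuously differentiable mapping into $\mathbb R^n$, some bounds may be infinite, and $F$ may be evaluated in $\Omega$ only.

In the absence of bounds, large systems are routinely solved in a matrix-free way. An inexact Newton step is a descent direction for $\|F\|$, and a Krylov method computes it from products $F'(x)v$. Hence neither the step nor its globalization involves $F'(x)^T$ [4, 9, 12].

With bounds, the picture changes. The projected Newton direction, used for instance in [19], need not be a descent direction, and Chen and Vuik [7] safeguard it with the projected gradient. Affine-scaling methods [1, 2] enforce a fraction of the decrease given by the generalized Cauchy step of Coleman and Li [8]. Both remedies require $F'(x)^TF(x)$. Derivative-free schemes such as [16] reach a solution under further conditions. Bellavia and Morini [2, §1] point out that their subspace strategies are not matrix-free because of the Cauchy step, and they express doubt that the matrix-free strategy of Brown and Saad [4] extends easily to constraints.

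This paper asks whether the obstacle lies in these methods or in the problem. *If Newton equations can be solved cheaply, do the bounds by themselves make the transpose necessary?*

The answer depends on two numbers. One is a bound $\kappa$ on the condition number of the Jacobian. The other is the forcing term $\eta$ that feasible steps can attain. Put

$$C(\kappa)=\frac12\Big(\kappa+\frac1\kappa\Big),\qquad \eta^*(\kappa)=\frac1{C(\kappa)}=\frac{2\kappa}{1+\kappa^2}.\tag{1.2}$$

We count evaluations of $F$, products with $F'$ and solves with $F'$, each at unit cost. Under a scale-invariant smoothness assumption with constant $h$, a relative residual $\epsilon$ has the following cost.

- If $\eta<\eta^*(\kappa)$, the cost is $O(\log(1/\epsilon))$, independently of $n$.
- If $\eta^*(\kappa)<\eta<1$, and $n$ and $h$ are large enough in terms of $\kappa$ and $\eta$, the worst-case cost is $\Theta(n\log(1/\epsilon))$.
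- With one transposed product per iteration, the cost is $O(\log(1/\epsilon))$ for every $\eta<1$.

The lower bound covers all adaptive and randomized methods, and it persists if the whole Jacobian is supplied $o(\log(1/\epsilon))$ times. It is attained with one bounded variable. For $\kappa\ge4$, one sign constraint suffices. For smaller $\kappa$, we confine the variable to a short interval that depends on $\epsilon$. The threshold is sharp, but the constant factors are not, and we do not settle the case $\eta=\eta^*(\kappa)$.

The closest results concern linear algebra. Dereziński, Epperly and Meyer [10] prove that a well-conditioned linear system may require a number of forward products proportional to $n$. Chen et al. [6] relate this cost to the position of the eigenvalues. Halikias, Hochstenbach and Townsend [13] give transpose-free barriers for overdetermined least squares and other tasks. The barrier found here survives when every linear system with the Jacobian is solved exactly, and it recurs each time the residual drops by a fixed factor. Su, Zhang and Zhao [18] show that confining the queries to a ball can be exponentially costly even when all derivatives are available. Our problems, by contrast, are easy as soon as gradients are available.

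The upper bounds combine the backtracking of [12] with the Kantorovich inequality, whose use for least squares in a wrong metric is classical [3]. The lower bound follows the tradition of hiding directions from an oracle [5, 17], and it deforms mappings on a logarithmic scale, as in John's spirals [15].

In §2 we fix the class of problems and the model of computation. In §3 we describe a method, which is analyzed in §4. In §5 we prove the lower bound and the main result. In §6 we draw consequences for the generalized Cauchy step and for unconstrained Newton–GMRES.

**1.1. Notation.** The 2-norm is denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the spectral condition number by $\operatorname{cond}$. We write $F_k=F(x_k)$ and $F_k'=F'(x_k)$. The Euclidean projection onto $\Omega$ is $P_\Omega$. The coordinate vectors, both in $\mathbb R^2$ and in $\mathbb R^n$, are $e_i$. A step $p$ from $x$ is *feasible* if $x+p\in\Omega$.

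**2. Preliminaries.** Let $f=\frac12\|F\|^2$ and $m_k(p)=\frac12\|F_k+F_k'p\|^2$. Given $x_0\in\Omega$, set $L=\{x\in\Omega:\|F(x)\|\le\|F(x_0)\|\}$. For $\kappa>1$, $\eta\in[0,1)$ and $h\ge1$, the class $\mathcal P_n(\kappa,\eta,h)$ consists of the problems $(F,\Omega,x_0)$ that satisfy the following at every $x\in L$.

Assumption 1: $F'(x)$ is nonsingular and $\operatorname{cond}F'(x)\le\kappa$.

Assumption 2: Some feasible step $p$ satisfies $\|F(x)+F'(x)p\|\le\eta\|F(x)\|$.

Assumption 3: Every feasible step $p$ satisfies
$$\|F(x)\|\,\|F(x+p)-F(x)-F'(x)p\|\le h\|F'(x)p\|^2.$$

Assumption 2 is the feasible counterpart of the inexact Newton condition. Assumption 3 bounds the affine contravariant Kantorovich quantity, cf. [11].

These classes cover the usual setting. Suppose that $L$ is bounded, that $F'$ is Lipschitz continuous on $\Omega$ and nonsingular on $L$, and that every point of $L$ which is stationary for $\min_\Omega f$ solves (1.1). Then Assumptions 1 and 3 hold for some $\kappa$ and $h$. Near a solution $x^*$, the step $x^*-x$ has a small forcing term. At any other point of $L$, some target $x+p\in\Omega$ gives a forcing term below one, and the same target serves in a neighbourhood. Compactness then yields Assumption 2 for some $\eta<1$.

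An algorithm knows $\Omega$, $x_0$, $\kappa$, $\eta$, $h$ and $\epsilon$. It learns about $F$ in two ways.

- In a *call*, it submits $x\in\Omega$ and $v\in\mathbb R^n$. It receives $F(x)$, $F'(x)v$ and, when it exists, $F'(x)^{-1}v$.
- In a *Jacobian call*, it submits $x\in\Omega$. It receives $F(x)$ and the matrix $F'(x)$.

Its choices are arbitrary measurable functions of earlier answers and of a random seed. It *succeeds* if it returns $x\in\Omega$ with $\|F(x)\|\le\epsilon\|F(x_0)\|$. We denote by $N_n(\kappa,\eta,h,\epsilon)$ the least number of calls with which some algorithm, making no Jacobian calls, succeeds with probability at least $2/3$ on every problem in $\mathcal P_n(\kappa,\eta,h)$.

We will use a standard consequence of rotational invariance. Let $E=e_1^\perp\subset\mathbb R^n$.

LEMMA 2.1. *Let $z$ be uniformly distributed on the unit sphere of $E$. Let $v_1,\dots,v_m\in\mathbb R^n$, where $v_i$ is a measurable function of $z^Tv_1,\dots,z^Tv_{i-1}$. Let $P$ be the orthogonal projector onto the span of their components in $E$. Then $\mathbb E\|Pz\|^2\le m/(n-1)$.*

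*Proof.* We may assume $m\le n-1$. We may also assume that the $v_i$ are orthonormal vectors of $E$: apply the Gram–Schmidt procedure, and take a new direction whenever a vector is dependent. Let $P_i$ project onto the first $i$ of them. By induction, given the first $i$ inner products, $z-P_iz$ is uniform on a sphere in the remaining $n-1-i$ dimensions. Hence the conditional mean of $(z^Tv_{i+1})^2$ is $(1-\|P_iz\|^2)/(n-1-i)$. This recursion gives $\mathbb E\|P_iz\|^2=i/(n-1)$. □

**3. A paradigm method.** All our upper bounds come from one backtracking scheme, fed with a feasible step $p_k$ by either of two rules.

*Rule N.* Find $p_k^I$ with $\|F_k+F_k'p_k^I\|\le\theta_k\|F_k\|$, and set $p_k=P_\Omega(x_k+p_k^I)-x_k$.

*Rule G.* Set $\chi_k=\kappa^2\|F_k'e_1\|^2$ and $p_k=P_\Omega(x_k-\nabla f_k/\chi_k)-x_k$.

Rule N needs no transpose and no knowledge of $\kappa$. Rule G needs the single transposed product $\nabla f_k=F_k'^TF_k$.

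ALGORITHM I. PROJECTED BACKTRACKING METHOD.

Input parameters: the starting point $x_0\in\Omega$ and a rule.

For $k=0,1,\dots$, while $F_k\ne0$:

1. Compute $p_k$ and $\eta_k=\|F_k+F_k'p_k\|/\|F_k\|$.
2. Choose $\bar\lambda_k\in[1/2,1]$ and set $\lambda=\bar\lambda_k$.
3. Halve $\lambda$ until $\|F(x_k+\lambda p_k)\|\le\big(1-\lambda(1-\eta_k)/2\big)\|F_k\|$.
4. Set $x_{k+1}=x_k+\lambda p_k$.

If $x_0$ is interior and $\bar\lambda_k<1$ for all $k$, the iterates are strictly feasible.

**4. Convergence analysis.** We first measure the loss incurred by projecting in the Euclidean norm rather than in the norm of the model.

LEMMA 4.1. *Let $\operatorname{cond}J\le\kappa$, and let $\bar q$ be the Euclidean projection of $q$ onto a closed convex set $S$. Then*
$$\|J(\bar q-q)\|\le C(\kappa)\|J(p-q)\|\qquad\text{for all }p\in S.$$

*Proof.* Let $w=\bar q-q$, which we may assume nonzero. The projection inequality gives
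$$\|w\|^2\le w^T(p-q)\le\|J^{-T}w\|\,\|J(p-q)\|.$$
The Kantorovich inequality [14, §7.4] for $J^TJ$ reads $\|Jw\|\,\|J^{-T}w\|\le C(\kappa)\|w\|^2$. Combining the two gives the claim. □

LEMMA 4.2. *Let $\operatorname{cond}F_k'\le\kappa$, and let some feasible step $p$ satisfy $\|F_k+F_k'p\|\le\hat\eta\|F_k\|$. Then rule N gives*
$$\eta_k\le C(\kappa)\hat\eta+(1+C(\kappa))\theta_k,$$
*and rule G gives $\eta_k^2\le1-(1-\hat\eta^2)/\kappa^4$.*

*Proof.* For rule N, Lemma 4.1 yields
$$\|F_k'(p_k-p_k^I)\|\le C(\kappa)\|F_k'(p-p_k^I)\|\le C(\kappa)(\hat\eta+\theta_k)\|F_k\|.$$
The triangle inequality completes this case.

For rule G, the step $p_k$ minimizes $q(s)=m_k(0)+\nabla f_k^Ts+\frac12\chi_k\|s\|^2$ over the feasible steps $s$. The choice of $\chi_k$ ensures $\|F_k's\|^2\le\chi_k\|s\|^2\le\kappa^4\|F_k's\|^2$ for all $s$. Therefore
$$m_k(p_k)\le q(p_k)\le q(\kappa^{-4}p)\le m_k(0)-\kappa^{-4}\big(m_k(0)-m_k(p)\big).\qquad\square$$

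THEOREM 4.1. *Let the problem belong to $\mathcal P_n(\kappa,\eta,h)$. Suppose that*

- *either rule N is used with $\theta_k\le\theta$, and $\bar\eta=C(\kappa)\eta+(1+C(\kappa))\theta<1$,*
- *or rule G is used, and $\bar\eta=\big(1-(1-\eta^2)/\kappa^4\big)^{1/2}$.*

*Then Step 3 tests at most $1+\log_2(16h/(1-\bar\eta))$ points, and*
$$\|F_{k+1}\|\le\Big(1-\frac{(1-\bar\eta)^2}{32h}\Big)\|F_k\|.$$

*Proof.* Suppose $x_k\in L$. By Lemma 4.2, $\eta_k\le\bar\eta$, and so $\|F_k'p_k\|\le2\|F_k\|$. For $\lambda\in[0,1]$, Assumption 3 gives
$$\|F(x_k+\lambda p_k)\|\le\big(1-\lambda(1-\eta_k)+4h\lambda^2\big)\|F_k\|.$$
Thus every $\lambda\le(1-\bar\eta)/(8h)$ passes the test, and the accepted value is at least $(1-\bar\eta)/(16h)$. Both claims follow, and $x_{k+1}\in L$. □

Rule N also retains fast local convergence, even if the solution lies on the boundary.

THEOREM 4.2. *In the first case of Theorem 4.1, suppose also that $F'$ is Lipschitz continuous on $\Omega$ and that $\|F'(x)^{-1}\|$ is bounded on $L$. Then $\{x_k\}$ converges to a solution $x^*$ of (1.1). If $\theta_k+1-\bar\lambda_k=O(\|F_k\|)$, the rate is quadratic.*

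*Proof.* We have $\|p_k\|=O(\|F_k\|)$, and $\|F_k\|$ decreases geometrically. Hence $x_k$ converges to a solution $x^*$, and $\|x_k-x^*\|$ is of the same order as $\|F_k\|$. The feasible step $x^*-x_k$ has forcing term $O(\|F_k\|)$. Under the last hypothesis, Lemma 4.2 therefore gives $\eta_k=O(\|F_k\|)$, and so $\|F(x_k+\bar\lambda_kp_k)\|=O(\|F_k\|^2)$. Eventually this first trial point is accepted. □

**5. Lower bounds.** We now show that the restriction $\eta<\eta^*(\kappa)$ reflects a limit of all matrix-free methods. We first build a planar system on which the projected Newton step vanishes at the origin. Then we embed it in $\mathbb R^n$ along a hidden direction. Finally, we nest copies of it at decreasing scales.

Fix $\kappa>1$ and $\eta\in(\eta^*(\kappa),1)$. Choose $\kappa_0\in(1,\kappa)$ such that $c=C(\kappa_0)>1/\eta$, with $\kappa_0\ge7/2$ if $\kappa\ge4$. Choose also $\kappa_1\in(\kappa_0,\kappa)$ and $\eta_1\in(1/c,\eta)$. Put
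$$a=\sqrt{c^2-1}=\frac12\Big(\kappa_0-\frac1{\kappa_0}\Big),\qquad A=\begin{pmatrix}c&-a\\0&1\end{pmatrix}.$$
Let $\phi_0\in(0,\pi/2)$ satisfy $\sin\phi_0=1/c$. This is the angle between $Ae_2$ and $-e_1$. Let $Q(\phi)$ be the counterclockwise rotation by $\phi$. Fix a $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$ and $0\le\omega'\le2$.

For a $2\times2$ matrix $M$ with positive determinant and singular values $\sigma_1\ge\sigma_2$, define
$$\hat\kappa(M)=\max\{1,\sigma_1\}/\min\{1,\sigma_2\}.$$
This is the condition number of $M\oplus I$. Since $\sigma_1/\sigma_2+\sigma_2/\sigma_1=\|M\|_F^2/\det M$, we have
$$\operatorname{cond}M\le\kappa_0\iff\|M\|_F^2-2c\det M\le0.\tag{5.1}$$
The determinant is affine on a segment whose endpoints differ by a matrix of rank one. Hence the expression in (5.1) is convex there, and the inequality passes from the endpoints to the segment. It holds for $I$, and with equality for $A$. Moreover, a matrix with second row $(0,1)$ has $\sigma_2\le1\le\sigma_1$. Consequently,
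$$\hat\kappa\big((1-\alpha)I+\alpha A\big)\le\kappa_0,\qquad0\le\alpha\le1.\tag{5.2}$$

We treat two intervals together, with $\delta>0$ still to be chosen:

$$\text{(a)}\ \ \mathcal I=[-\delta^2,\delta^2];\qquad\qquad\text{(b)}\ \ \mathcal I=[0,\infty),\ \text{ when }\kappa\ge4.$$

Points of the plane are written $\xi=(t,s)$, and $\Sigma=\mathcal I\times\mathbb R$.

LEMMA 5.1. *In either case there are $\delta\in(0,1/4)$, a point $\xi_*=(0,s_*)$ with $s_*>\delta$, an open half-plane $\Pi\ni\xi_*$, a matrix $B$, and mappings $\Phi_\beta:\mathbb R^2\to\mathbb R^2$, $0\le\beta\le1$, jointly $C^\infty$ in $(\beta,\xi)$, with the following properties.*

1. *$\Phi_0(\xi)=e_1+A\xi$. If $\xi\in\Sigma$ and $s\le\delta$, then $\xi\notin\Pi$ and $\Phi_\beta(\xi)=e_1+A\xi$ for all $\beta$.*
2. *On $\Sigma$, and on all of $\mathbb R^2$ in case (b), we have $\det\Phi_\beta'>0$, $\hat\kappa(\Phi_\beta')\le\kappa_1$, $\|\Phi_\beta(\xi)-\Phi_\beta'(\xi)\xi\|\le2$ and $\|\partial_\beta\Phi_\beta(\xi)\|=O(1+\|\xi\|)$.*
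3. *$\Phi_1(\xi)=B(\xi-\xi_*)$ on $\Pi$.*
4. *If $\xi\in\Sigma\setminus\Pi$, then $\|\Phi_1(\xi)\|\ge1/2$, and some $\sigma\in[0,1]$ satisfies*
$$\|\Phi_1(\xi)+\Phi_1'(\xi)(\sigma e_2-\xi)\|\le\eta_1\|\Phi_1(\xi)\|.$$

*Proof.* Constants in $O(\cdot)$ depend only on $\kappa_0$, and $\delta$ is taken small. In each case we verify 1–3, together with
$$\Phi_\beta(\xi)-\Phi_\beta'(\xi)\xi=e_1+O(\delta)\quad\text{on }\Sigma,\tag{5.3}$$
$$\Phi_1'(\xi)e_2=g(\xi)+O(\delta)\quad\text{on }\Sigma,\tag{5.4}$$
$$\|\Phi_1(\xi)\|\ge1-O(\delta)\quad\text{on }\Sigma\setminus\Pi.\tag{5.5}$$
Here $\|g(\xi)\|\ge1$, and the angle between $g(\xi)$ and $-e_1$ is at most $\phi_0$. These relations imply 4. Indeed, the vector to be estimated is $e_1+\sigma g+O(\delta)$, and
$$\min_{0\le\sigma\le1}\|e_1+\sigma g\|\le\sin\phi_0=1/c<\eta_1.$$

*Case (a).* We bend the strip. For $\bar\phi\in[0,2\phi_0]$, let
$$M(s)=Q\big(\beta\bar\phi\,\omega(s/\delta-1)\big)A,\qquad \Phi_\beta(t,s)=e_1+\int_0^sM(\varsigma)e_2\,d\varsigma+tM(s)e_1,$$
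and let $\Pi=\{s>2\delta\}$. Property 1 is immediate, and $\partial_\beta\Phi_\beta=O(\|\xi\|)$. The derivative $M'(s)$ is $O(1/\delta)$ and vanishes outside $[\delta,2\delta]$. Since $|t|\le\delta^2$ on $\Sigma$,
$$\Phi_\beta'=M(s)+tM'(s)e_1e_2^T=M(s)+O(\delta),$$
$$\Phi_\beta-\Phi_\beta'\xi=e_1+\int_0^s\big(M(\varsigma)-M(s)\big)e_2\,d\varsigma-tsM'(s)e_1=e_1+O(\delta).$$
As $\hat\kappa(M(s))=\kappa_0$, we obtain 2 and (5.3).

Next, $M(s)e_2=c\,(-\cos(\phi_0-\phi),\,\sin(\phi_0-\phi))^T$ for some $\phi\in[0,2\phi_0]$. This gives (5.4) with $g=M(s)e_2$. On $\Sigma\setminus\Pi$, the first component of $\Phi_1$ is $1+ct-as+O(\delta)\ge1-O(\delta)$, which gives (5.5).

It remains to choose $\bar\phi$. Let $B=Q(\bar\phi)A$. Since $\Phi_1(0,2\delta)=e_1+O(\delta)$,
$$\det[\Phi_1(0,2\delta),\,Be_2]=c\sin(\phi_0-\bar\phi)+O(\delta).$$
This continuous function of $\bar\phi$ changes sign on $[0,2\phi_0]$, and we take $\bar\phi$ to be a zero. The two vectors are then parallel, and their first components have opposite signs. Hence $\Phi_1(0,2\delta)=-(s_*-2\delta)Be_2$ for some $s_*>2\delta$, and 3 follows.

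*Case (b).* Let $\psi(\varsigma)=\int_0^\varsigma\omega(y/\delta-1)\,dy$. Then $\psi(\varsigma)=0$ for $\varsigma\le\delta$, and $\psi(\varsigma)=\varsigma-\delta'$ for $\varsigma\ge2\delta$, where $\delta<\delta'<2\delta$. Define
$$\Phi_\beta(\xi)=e_1+A\xi+\beta\psi(s-t)w,\qquad w=-\frac{e_1+Ae_2}{1-\delta'},$$
and let $\Pi=\{s-t>2\delta\}$ and $s_*=1$. Property 1 holds because $t\ge0$ on $\Sigma$. Property 3 holds because $\Phi_1$ is affine on $\Pi$ and vanishes at $(0,1)$.

Clearly $\partial_\beta\Phi_\beta=O(\|\xi\|)$. From $|\psi(\varsigma)-\varsigma\psi'(\varsigma)|\le2\delta$ we get (5.3), on the whole plane. Since $c-a=1/\kappa_0$, the matrix $\Phi_\beta'$ is everywhere within $O(\delta)$ of the segment that joins $A$ to
$$\bar B=A-(e_1+Ae_2)(-1,\,1)=\begin{pmatrix}1+\kappa_0^{-1}&-1\\1&0\end{pmatrix}.$$
For $\bar B$, inequality (5.1) reads $3+\kappa_0^{-1}+\kappa_0^{-2}\le\kappa_0$, which is true for $\kappa_0\ge7/2$. So (5.1) holds on the whole segment. Every matrix of the segment has determinant at least one and maps $(1,1)^T$ to the shorter vector $(\kappa_0^{-1},1)^T$. Thus $\sigma_2\le1\le\sigma_1$ and $\hat\kappa\le\kappa_0$, which proves 2.

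The second columns along the segment are convex combinations of $(-a,1)^T$ and $-e_1$. As $a>1$, this gives (5.4). Finally, on $\Sigma\setminus\Pi$ we have $\Phi_1=e_1+A\xi+O(\delta)$ and $ct-as\ge(c-a)t-2a\delta\ge-2a\delta$. This gives (5.5). □

Next we embed $\Phi_1$ in $\mathbb R^n$. We deform it into the identity far away, and into a translation near its zero. Let $\Omega_1=\mathcal I\times\mathbb R^{n-1}$.

LEMMA 5.2. *There are constants $R\ge\max\{2,\kappa\}$ and $K$, independent of $n$, with the following property. For every $n\ge3$ and every unit vector $z\in E$, there is a $C^\infty$ mapping $H_z:\mathbb R^n\to\mathbb R^n$ such that $\|H_z''\|\le K$ and $H_z(x)-x\in\operatorname{span}\{e_1,z\}$ for all $x$. Moreover, with $x_*=s_*z$:*

1. *$H_z(x)=x$ if $\|x\|\ge R$, and $H_z(x)=x-x_*$ if $\|x-x_*\|\le1/R$. The latter ball lies in $\{\|x\|<R,\ z^Tx>\delta\}$.*
2. *On $\Omega_1$, and on all of $\mathbb R^n$ in case (b), $\operatorname{cond}H_z'\le\kappa$ and the singular values of $H_z'$ lie in $[1/\kappa,\kappa]$.*
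3. *For each $x\in\Omega_1$, some $y\in E$ with $\|y\|\le R$ satisfies $\|H_z(x)+H_z'(x)(y-x)\|\le\eta\|H_z(x)\|$.*
4. *On $\Omega_1$, $\|H_z(x)\|\ge\min\{1/2,\|x-x_*\|/\kappa\}$.*
5. *If $x\in\Omega_1$ and $z^Tx\le\delta$, then $\|H_z(x)\|\ge1/2$ and*
$$H_z(x)=x+\alpha(x)\big(1+(c-1)e_1^Tx-az^Tx\big)e_1,\tag{5.6}$$
*where $\alpha$ is a smooth function that does not depend on $z$, and $\alpha(0)=1$.*

*Proof.* Let $U=[e_1,z]$. For a planar mapping $\Psi$, put $\hat\Psi(x)=U\Psi(U^Tx)+(I-UU^T)x$. Its Jacobian is orthogonally similar to $\Psi'\oplus I$.

Write the polar decomposition $B=Q(\phi)S$, and put $B_\mu=Q(\mu\phi)S^\mu$ for $0\le\mu\le1$. This path joins $I$ to $B$, and $\hat\kappa(B_\mu)=\hat\kappa(B)^\mu\le\kappa_1$.

Let $\Lambda$ be large, $R=e^{3\Lambda}$ and $\ell(x)=\Lambda^{-1}\log\|x\|$. Introduce the smooth cutoff functions
$$\alpha(x)=1-\omega(\ell(x)-2),\qquad\beta(x)=1-\omega(\ell(x)-1),\qquad\mu(x)=\omega(\ell(x-x_*)+3),$$
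extended by continuity at $0$ and $x_*$. The gradients of $\alpha$ and $\beta$ have norm at most $2/(\Lambda\|x\|)$. That of $\mu$ has norm at most $2/(\Lambda\|x-x_*\|)$. Define
$$H_z(x)=\begin{cases}\hat B_{\mu(x)}(x-x_*)&\text{if }\|x-x_*\|<e^{-\Lambda},\\[2pt] x+\alpha(x)\big(\hat\Phi_{\beta(x)}(x)-x\big)&\text{otherwise.}\end{cases}$$

For large $\Lambda$, we have $s_*+1<e^\Lambda$, and the disc of radius $e^{-\Lambda}$ about $\xi_*$ lies in $\Pi\cap\{s>\delta\}$. Both formulas then equal $\hat B(x-x_*)$ for $e^{-2\Lambda}<\|x-x_*\|<e^{-\Lambda}$. Hence $H_z$ is smooth and 1 holds. Formula (5.6) follows from Lemma 5.1(1).

The difference $H_z(x)-x$ is $U$ times a fixed smooth function of $U^Tx$ and $\|x\|^2$, and it vanishes for $\|x\|\ge R$. Thus its second derivative is bounded independently of $n$ and $z$.

We check the remaining claims in three zones. Constants in $O(\cdot)$ are independent of $\Lambda$, $n$ and $z$. For large $\Lambda$, property 2 holds for any matrix that is within $O(1/\Lambda)$ of some $\hat M$ with $\hat\kappa(M)\le\kappa_1$.

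*Inner zone, $\|x-x_*\|<e^{-\Lambda}$.* Here $H_z'=\hat B_{\mu(x)}+O(1/\Lambda)$ and $\|H_z(x)\|\ge\|x-x_*\|/\kappa_1$. This gives 2 and 4. Further, $H_z(x)+H_z'(x)(x_*-x)=O(\|x-x_*\|/\Lambda)$, so 3 holds with $y=x_*$.

*Middle zone, $\|x-x_*\|\ge e^{-\Lambda}$ and $\|x\|\le e^\Lambda$.* Here $H_z$ and $H_z'$ agree with $\hat\Phi_1$ and $\hat\Phi_1'$, which gives 2. If $U^Tx\in\Pi$, then $H_z(x)=\hat B(x-x_*)$, so 4 holds, and 3 holds with $y=x_*$. Otherwise, Lemma 5.1(4) gives $\|H_z(x)\|\ge1/2$, and it gives 3 with $y=\sigma z$, because the step $y-x$ cancels the component $(I-UU^T)x$ of the residual. The second alternative includes the points with $z^Tx\le\delta$.

*Outer zone, $\|x\|>e^\Lambda$.* Freeze $\alpha$ and $\beta$ at their values at $x$, and set $\Psi(\xi)=(1-\alpha)\xi+\alpha\Phi_\beta(\xi)$. Either $\alpha=1$ or $\beta=0$. Hence Lemma 5.1(2) and (5.2) give $\hat\kappa(\Psi')\le\kappa_1$ and $\|\hat\Psi(x)-\hat\Psi'(x)x\|\le2$.

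The vectors $\hat\Phi_\beta(x)-x$ and $\partial_\beta\hat\Phi_\beta(x)$ are $O(\|x\|)$. Differentiating the cutoffs therefore gives $H_z'(x)=\hat\Psi'(x)+O(1/\Lambda)$, and 2 follows. In addition,
$$\|H_z(x)\|\ge\|x\|/\kappa_1-2,\qquad\|H_z(x)-H_z'(x)x\|\le2+O(\|x\|/\Lambda).$$
For large $\Lambda$, these inequalities give $\|H_z(x)\|\ge1/2$, and they give 3 with $y=0$. □

We can now define the hard systems. Let $r=R^{-2}$ and $T\ge1$, and let $z_0,\dots,z_{T-1}$ be unit vectors of $E$. Put
$$b_0=0,\qquad b_{j+1}=b_j+r^js_*z_j,\qquad x^{(j)}=r^{-j}(x-b_j),\qquad\mathcal B_j=\{x:\|x^{(j)}\|<R\},$$
and
$$F(x)=x+\sum_{j=0}^{T-1}r^j\big(H_{z_j}(x^{(j)})-x^{(j)}\big),\qquad\Omega=(r^T\mathcal I)\times\mathbb R^{n-1},\qquad x_0=0.\tag{5.7}$$
All the centres $b_j$ lie in $E$, so $x\in\Omega$ implies $x^{(j)}\in\Omega_1$.

The ball $\mathcal B_{j+1}$ is the set where $\|x^{(j)}-s_*z_j\|<1/R$. By Lemma 5.2(1), the balls are nested. The $j$th term of the sum vanishes outside $\mathcal B_j$ and equals $b_j-b_{j+1}$ on $\mathcal B_{j+1}$. Therefore
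$$F(x)=r^jH_{z_j}(x^{(j)})\ \text{ on }\mathcal B_j\setminus\mathcal B_{j+1}\quad(j<T),\qquad F(x)=x-b_T\ \text{ on }\mathcal B_T.\tag{5.8}$$
The formula for $j=0$ is also valid outside $\mathcal B_0$, and the corresponding formulas hold for the derivatives. In particular, $F(x_0)=e_1$.

LEMMA 5.3. *Problem (5.7) belongs to $\mathcal P_n(\kappa,\eta,h_0)$, where $h_0=\kappa^3\max\{2RK,4\kappa\}$. Its only solution is $x^*=b_T$, and $F'(x)-I$ has rank at most two everywhere.*

*Proof.* Assumption 1, the rank and the uniqueness follow from (5.8) and Lemma 5.2. Assumption 2 holds with $x+p=b_j+r^jy$, where $y$ is given by Lemma 5.2(3), or with $x+p=b_T$ on $\mathcal B_T$. These targets lie in $E\subset\Omega$.

For Assumption 3, let $x\in\Omega$ and $d=\|x-x^*\|>0$. On $\mathcal B_j\setminus\mathcal B_{j+1}$ we have $d\le2Rr^j$ and $\|F''\|\le Kr^{-j}$. Elsewhere $F''=0$. Hence $\|F''(x)\|\le2RK/d$ in all cases.

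If $\|p\|\le d/2$, the remainder $F(x+p)-F(x)-F'(x)p$ thus has norm at most $2RK\|p\|^2/d$. If $\|p\|>d/2$, it has norm at most $2\kappa\|p\|\le4\kappa\|p\|^2/d$. We conclude by using $\|F(x)\|\le\kappa d$ and $\|p\|\le\kappa\|F'(x)p\|$. □

THEOREM 5.1. *Let $\kappa>1$ and $\eta^*(\kappa)<\eta<1$. There are positive constants $n_0$ and $\gamma$, depending only on $\kappa$ and $\eta$, with the following property. Let $n\ge n_0$ and $0<\epsilon\le1/4$, and let $T$ be the largest integer with $r^{T-1}>2\epsilon$. Consider the problems (5.7) in case (a) or, if $\kappa\ge4$, in case (b). If an algorithm makes at most $N$ calls and $N_J$ Jacobian calls, and succeeds with probability at least $2/3$ on each of these problems, then*
$$N+nN_J\ge\gamma\,n\log(1/\epsilon).$$

*Proof.* From $r^T\le2\epsilon$ and $\epsilon\le1/4$ we get
$$T\ge\frac{\log(1/\epsilon)}{4\log R}.\tag{5.9}$$
Draw $z_0,\dots,z_{T-1}$ independently and uniformly from the unit sphere of $E$. Averaging over the seed, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ over this draw. We append one uncounted call at the point it returns.

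Say that $x\in\Omega$ *clears level $j$* if $x\in\mathcal B_j$ and $z_j^Tx^{(j)}>\delta$. Every point of $\Omega\cap\mathcal B_{j+1}$ clears level $j$. Hence a point that clears one level clears all earlier ones.

*A successful output clears every level.* Suppose $x$ does not clear level $T-1$. If $x\in\mathcal B_{T-1}$ or $T=1$, then Lemma 5.2(1) and (5) give $\|F(x)\|\ge r^{T-1}/2$. Otherwise (5.8) applies with some $j\le T-2$, and Lemma 5.2(4) gives
$$\|F(x)\|\ge r^j\min\{1/2,\,1/(R\kappa)\}\ge r^{j+1}\ge r^{T-1}.$$
In both cases $\|F(x)\|>\epsilon=\epsilon\|F(x_0)\|$.

*What a call reveals.* Suppose $x$ does not clear level $j$. Then $x\notin\mathcal B_{j+1}$, so $F(x)$ and $F'(x)$ depend only on $z_0,\dots,z_j$. If $x\notin\mathcal B_j$, they do not depend on $z_j$ either.

If $x\in\mathcal B_j$, put $y=x^{(j)}$ and $\nu=1+(c-1)e_1^Ty-az_j^Ty$. Formula (5.6) holds on a convex set with nonempty interior, so it may be differentiated there. We obtain
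$$F(x)=r^j\big(y+\alpha(y)\nu e_1\big),\qquad F'(x)=I+e_1g^T,$$
where $g=\nu\nabla\alpha(y)+\alpha(y)\big((c-1)e_1-az_j\big)$. Thus
$$F'(x)v=v+(g^Tv)e_1,\qquad F'(x)^{-1}v=v-\frac{g^Tv}{1+g^Te_1}\,e_1.$$
Since $z_j^Te_1=0$, the answer to the call $(x,v)$ is determined by $z_0,\dots,z_{j-1}$ and the two numbers $z_j^Tx^{(j)}$ and $z_j^Tv$.

*Stages.* We split the sequence of queries, of both kinds, into stages $0,\dots,T-1$. Stage $0$ begins with the first query. Stage $j$ ends as soon as one of the following happens.

- A query point clears level $j$. This query is not counted in stage $j$, and stage $j+1$ begins with it.
- A Jacobian call is made at a point that does not clear level $j$. This query is counted in stage $j$, and stage $j+1$ begins with the next one.

No query counted in stage $j$ clears level $j$. By induction, whether stage $j$ begins, the history before it, and its first query are all functions of $z_0,\dots,z_{j-1}$. In a successful run, all $T$ stages end.

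Let $m=\lfloor(n-1)\delta^2/(8R^2)\rfloor$. Call stage $j$ *short* if it ends in the first way after fewer than $m$ counted calls. Condition on $z_0,\dots,z_{j-1}$. Until the stage ends, the run is determined by two inner products with $z_j$ per query, and these also decide whether the level is cleared.

Let $P$ be the projector of Lemma 2.1 for the at most $2m$ vectors arising from the first $m$ queries of the stage, including the query that ends it if this is among them. If the stage is short, one of these queries satisfies
$$\delta<z_j^Tx^{(j)}=(Pz_j)^Tx^{(j)}\le R\|Pz_j\|.$$
By Lemma 2.1 and Markov's inequality, this has probability at most $2mR^2/((n-1)\delta^2)\le1/4$.

The expected number of short stages is therefore at most $T/4$. So the probability of at least $T/2$ short stages is at most $1/2$. Since $2/3>1/2$, there is a successful run with more than $T/2$ stages that are not short. Each of them contains a Jacobian call or at least $m$ calls. Hence
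$$N+mN_J\ge mT/2.$$
For $n\ge n_0=1+8R^2/\delta^2$ we have $n\delta^2/(32R^2)\le m\le n$. By (5.9), the claim holds with $\gamma=\delta^2/(256R^2\log R)$. When both cases are available, we take the larger $n_0$ and the smaller $\gamma$. □

Combining the upper and lower bounds gives our main result.

THEOREM 5.2. *Let $\kappa>1$, $0\le\eta<1$, $h\ge1$ and $0<\epsilon\le1/4$. All implied constants depend only on $\kappa$, $\eta$ and $h$.*

1. *If $\eta<2\kappa/(1+\kappa^2)$, then $N_n(\kappa,\eta,h,\epsilon)=O(\log(1/\epsilon))$ for every $n$.*
2. *If $\eta>2\kappa/(1+\kappa^2)$, $h\ge h_0(\kappa,\eta)$ and $n\ge n_0(\kappa,\eta)$, then $N_n(\kappa,\eta,h,\epsilon)=\Theta(n\log(1/\epsilon))$.*
3. *For every $\eta<1$ and every $n$, $O(\log(1/\epsilon))$ calls and $O(\log(1/\epsilon))$ products with $F'(x)^T$ suffice.*

*Proof.* Parts 1 and 3 follow from Theorem 4.1, with rule N and $\theta=0$ in the first case and rule G in the second. In part 2, the upper bound comes from rule G, with $F_k'$ formed by $n$ calls. The lower bound is Theorem 5.1 with $N_J=0$, together with Lemma 5.3. □

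**6. Applications.** We conclude by examining the two issues raised in [2]: the generalized Cauchy step, and the extension of Newton–GMRES to bounds.

**The generalized Cauchy step.** The methods of [2] require a feasible step $p$ with
$$\rho_c(p)=\frac{m_k(0)-m_k(p)}{m_k(0)-m_k(p_c)}\ge\beta_1,\tag{6.1}$$
where $\beta_1\in(0,1)$ is fixed and $p_c$ is the generalized Cauchy step. One may hope to pass this test without computing $p_c$. The next result rules this out, with explicit constants.

Let $\kappa>1$, and now put $c=C(\kappa)$ and $a=\sqrt{c^2-1}$. Let $\Omega=[0,\infty)\times\mathbb R^{n-1}$ and
$$x_k=te_1,\qquad F_k=e_1,\qquad F_k'=I+e_1\big((c-1)e_1-az\big)^T,\tag{6.2}$$
where $0<t<1/c$ and $z$ is uniform on the unit sphere of $E$. As in (5.1)–(5.2), $\operatorname{cond}F_k'=\kappa$.

The scaling matrix of [2, 8] satisfies $D_k^{-2}=\operatorname{diag}(t,1,\dots,1)$ here. The step $p_c$ is the minimizer of $m_k$ along $d_k=-D_k^{-2}\nabla f_k$, provided that this minimizer is strictly feasible and lies in the trust region. The region is either $\|p\|\le\Delta_k$ or $\|D_kp\|\le\Delta_k$.

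THEOREM 6.1. *Let an algorithm make $m$ calls at the point $x_k$ of (6.2) and return a feasible step $p$. Put $\vartheta=(m+1)/(n-1)$. Then*
$$\mathbb E\|F_k+F_k'p\|\ge\frac{C(\kappa)}{\sqrt{1+a^2\vartheta}}\ \min_{x_k+p'\in\Omega}\|F_k+F_k'p'\|.$$
*If $\Delta_k\ge1$ and $t$ is small enough in terms of $\kappa$, then also*
$$\mathbb E\,\rho_c(p)\le c^2\vartheta+2c^3t/a^2.$$

*Proof.* Fix the seed. Each answer is determined by the single number $z^Tv$. Write $p=p_1e_1+q$ with $q\in E$. Let $P$ be the projector of Lemma 2.1 for the $m$ submitted vectors and $q$, and put $\zeta=\|Pz\|$. Then $\mathbb E\zeta^2\le\vartheta$. Since $Pq=q$ and $p_1\ge-t$,
$$(e_1+aPz)^T(F_k+F_k'p)=1+cp_1\ge1-ct.$$
Consequently,
$$\|F_k+F_k'p\|\ge\frac{1-ct}{\sqrt{1+a^2\zeta^2}}.\tag{6.3}$$
The feasible step $p'=-te_1+a(1-ct)z/c^2$ has residual norm $(1-ct)/c$. Jensen's inequality applied to (6.3) then gives the first claim.

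Next, $\nabla f_k=ce_1-az$ and $d_k=-cte_1+az$. With $b=c^2t+a^2$, the minimizer along $d_k$ is $\tau d_k$, where $\tau=b/(b^2+a^2)$. As $t\to0$, we have $c\tau\to1/c<1$, while $\|\tau d_k\|$ and $\|\tau D_kd_k\|$ tend to $a/c^2<1$. Hence $p_c=\tau d_k$ for small $t$, and
$$2\big(m_k(0)-m_k(p_c)\big)=\frac{b^2}{b^2+a^2}\ge\frac{a^2}{c^2}.$$
By (6.3), $2(m_k(0)-m_k(p))\le2ct+a^2\zeta^2$. Dividing and taking expectations gives the second claim. □

Thus an algorithm that guarantees (6.1) from calls at $x_k$ needs at least $\beta_1(n-1)/C(\kappa)^2-1$ of them in the worst case. This holds for every $\kappa>1$, even below the threshold, where Theorem 4.1 shows that the test can be dispensed with.

Also, by Lemma 4.1, the projected exact Newton step minimizes the linearized residual over the feasible steps to within the factor $C(\kappa)$. It costs one call. By Theorem 6.1, $o(n)$ further calls at $x_k$ cannot improve this factor asymptotically.

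**Newton–GMRES with and without the bound.** Let $\kappa\ge4$ and $\eta^*(\kappa)<\eta<1$, and consider the systems (5.7) in case (b). Their only constraint is $e_1^Tx\ge0$. Since $F'(x)-I$ has rank at most two, GMRES solves every Newton equation in at most three iterations.

Lemma 5.2(2), and hence the proof of Assumption 3 in Lemma 5.3, apply on all of $\mathbb R^n$. With the bound removed, the same systems therefore belong to $\mathcal P_n(\kappa,0,h_0)$. By Theorem 4.1, backtracking Newton–GMRES then reduces the residual to $\epsilon$ with $O(\log(1/\epsilon))$ evaluations and forward products.

So a dimension-free method exists if infeasible points may be visited, and another exists if the transpose may be used. By Theorem 5.1, a method denied both pays a factor proportional to $n$.

Two variants follow from the same proof. First, all the targets used for Assumption 2 lie in $\{y\in E:\|y\|\le R\}$. Hence $\Omega$ may be replaced by any smaller box containing this set, such as a translated orthant or the cube $[0,2R]\times[-R,R]^{n-1}$. Second, $\epsilon=1/4$ gives $T=1$ and $F=H_{z_0}$. A number of calls proportional to $n$ is thus already necessary when $\|F'\|$, $\|F'^{-1}\|$, $\|F(x_0)\|$ and the Lipschitz constant of $F'$ are all bounded independently of $n$.

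#### REFERENCES

[1] S. Bellavia, M. Macconi, S. Pieraccini, *Constrained dogleg methods for nonlinear systems with simple bounds*, Comput. Optim. Appl., 53 (2012), pp. 771–794.

[2] S. Bellavia, B. Morini, *Subspace trust-region methods for large bound-constrained nonlinear equations*, SIAM J. Numer. Anal., 44 (2006), pp. 1535–1555.

[3] P. Bloomfield, G.S. Watson, *The inefficiency of least squares*, Biometrika, 62 (1975), pp. 121–128.

[4] P.N. Brown, Y. Saad, *Hybrid Krylov methods for nonlinear systems of equations*, SIAM J. Sci. Stat. Comput., 11 (1990), pp. 450–481.

[5] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[6] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.

[7] J. Chen, C. Vuik, *Globalization technique for projected Newton–Krylov methods*, Internat. J. Numer. Methods Engrg., 110 (2017), pp. 661–674.

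[8] T.F. Coleman, Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

[9] R.S. Dembo, S.C. Eisenstat, T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[10] M. Dereziński, E.N. Epperly, R.A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[11] P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, 2004.

[12] S.C. Eisenstat, H.F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., 4 (1994), pp. 393–422.

[13] D. Halikias, M.E. Hochstenbach, A. Townsend, *Transpose-free linear algebra*, arXiv:2606.01335, 2026.

[14] R.A. Horn, C.R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[15] F. John, *Rotation and strain*, Comm. Pure Appl. Math., 14 (1961), pp. 391–413.

[16] B. Morini, M. Porcelli, Ph.L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Math. Comp., 87 (2018), pp. 1327–1351.

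[17] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] H. Su, L. Zhang, J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[19] S. van Veldhuizen, C. Vuik, C.R. Kleijn, *On projected Newton–Krylov solvers for instationary laminar reacting gas flows*, J. Comput. Phys., 229 (2010), pp. 1724–1738.
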